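# Geometric PID-type control of minimal order on closed manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A PID controller for $n$ degrees of freedom ordinarily has $n$ integrators. This article shows that on a manifold the correct number is a topological invariant. For a fully actuated mechanical system on a closed connected $n$-manifold $M$, we ask for a smooth controller that makes every set point exponentially stable and almost globally attractive despite small unknown steady forces. The least number of real controller states is $n$ if $M$ is parallelizable. Otherwise it is the least dimension of a Euclidean space in which $M$ immerses. A high-gain PID-type law attains this order using only bounds on the inertia, the forces and their derivatives. More generally, if $Z$ is the interior of a compact connected manifold and $\dim Z>n$, then $Z$ is the state space of such a controller exactly when $M$ immerses in $Z$. The worst-case order in dimension $n\ge2$ is $2n-\alpha(n)$, where $\alpha(n)$ counts the ones in the binary expansion of $n$. This bound also holds for a broad class of nonsmooth and time-varying controllers whose step responses settle uniformly.

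## 1. Introduction

Integral action removes the steady error caused by an unknown constant load. The linear internal model principle says that this takes one integrator per regulated output [2]. Nonlinear versions of the principle [3] and local results on minimal order [4] are available, and exact PID gain regions are known for classes of uncertain systems on vector spaces [5].

On a closed configuration manifold, continuous time-invariant feedback cannot stabilize an equilibrium globally [6], so the goal is almost global stability. PD-type control achieves it for a fixed set point [7], and achieves almost global tracking on homogeneous spaces when the model is known [8].

Geometric integral action has been developed mainly on Lie groups [9, 10, 11]. Zhang, Sarlette and Ling [11] integrate the PD command in the Lie algebra. Eslamiat, Wang and Sanyal [1] use a three-state integrator of this type for attitude tracking on $\mathrm{SO}(3)$, and discuss which integrators are intrinsic. The extension to general Riemannian manifolds is posed as an open direction in [11], where it is noted that even a constant bias has no obvious meaning on a sphere.

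We determine which controller state spaces allow integral action on a given closed manifold. The controller must contain a copy of the tangent bundle of $M$, and any such copy suffices for almost global regulation of a bounded family of unknown plants (Theorem 1). Thus the three integrators of [1] are enough because $\mathrm{SO}(3)$ is parallelizable. Pointing on $S^2$ has only two degrees of freedom, yet also needs three.

To our knowledge this characterization is new. Nontrivial bundles appear in the theory of families of linear systems [12] and in global dynamic stabilization [13]. The immersion dimension of projective spaces appears in motion planning [14]. Our construction borrows the automatic-reset form of integral action [15], the composite error of [16], and the use of the Laplacian to exclude spurious minima [17]. The convergence proof combines volume expansion, in the spirit of [18], with invariant cones, as in [19].

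Section 2 formulates the problem. Section 3 introduces the control law and its error dynamics. Section 4 proves the main result and two extensions. Section 5 computes examples, and Section 6 concludes.

## 2. Problem Formulation

### 2.1 Plant dynamics

Let $M$ be a closed connected smooth manifold of dimension $n\ge1$. Fix a Riemannian metric $\langle\cdot,\cdot\rangle$, with connection $\nabla$ and covariant time derivative $D_t$, and use it to identify forces with tangent vectors. Adjoints are denoted by $*$. A *plant* is a smooth pair $(m,f)$ with dynamics

$$\dot q=v,\qquad m(q)\,D^m_t v=f(q,v)+u. \tag{1}$$

Here $m(q)$ is a positive definite inertia operator, $D_t^m$ is the covariant derivative of the metric $\langle m\,\cdot,\cdot\rangle$, and $u\in T_qM$ is the input. A rigid body has $M=\mathrm{SO}(3)$ and $m=J$ in body coordinates.

For $L\ge1$, let $\mathcal P_L$ be the class of plants with

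$$L^{-1}I\le m\le LI,\qquad |\nabla m|,\,|\nabla^2m|\le L,\qquad |f|+|Df|\le L(1+|v|),$$

where $Df$ denotes the covariant derivatives in $q$ and $v$. This covers gravity, viscous friction and nonconservative biases.

A linear map $B$ is a *coisometry* if $BB^*=I$. Fix a smooth family of coisometries $G(q):\mathbb R^\ell\to T_qM$, which exists for large $\ell$. The fields $G(q)\theta$, $\theta\in\mathbb R^\ell$, serve as test disturbances.

### 2.2 Controllers and regulation

Let $Z$ be the interior of a compact connected $N$-manifold $\bar Z$, whose boundary may be empty. A *controller with state space $Z$* is a smooth system

$$u=h(q,v,r,z),\qquad \dot z=g(q,v,r,z),\qquad z\in Z, \tag{2}$$

where $r\in M$ is the set point. It has *order $N$* if $Z=\mathbb R^N$.

**Definition.** The controller *regulates* a plant if, for every $r\in M$, the closed loop has a locally exponentially stable equilibrium $(r,0,z^*)$ that attracts almost every initial state. It is a *robust regulator* for $(m,f)$ if it regulates $(m,f+G\theta)$ for all sufficiently small $\theta$.

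Controllers that switch charts are not of the form (2). An integrator stored in the moving tangent space $T_qM$ takes this form only after it is represented in a fixed set of variables.

A *monomorphism* $TM\to TZ$ consists of a smooth map $p:M\to Z$ and a smooth family of linear injections $j_r:T_rM\to T_{p(r)}Z$. Let $\iota(M)$ be the least $N$ for which one exists with $Z=\mathbb R^N$. Hirsch's theorem [20] states that, when $\dim Z>n$, a monomorphism exists if and only if $M$ immerses in $Z$. Hence $\iota(M)=n$ if $M$ is parallelizable, and otherwise $\iota(M)$ is the immersion dimension of $M$.

## 3. Error function and error dynamics

For a smooth function $\Psi$ on $M\times M$, put $S(q,r)=\operatorname{grad}_q\Psi$. Let $s=\operatorname{dist}(q,r)$, with unit radial field $\partial_s$. Call $\Psi$ *admissible* if there are $c_0>0$ and a positive $\rho$ below the injectivity radius such that

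$$\langle S,\partial_s\rangle\ge c_0s\quad(0<s\le\rho),\qquad \operatorname{div}S\le-c_0\quad(s\ge\rho). \tag{3}$$

In particular $S(r,r)=0$. We do not require $\Psi(\cdot,r)$ to be a Morse function.

Given a smooth family of coisometries $B(q):\mathbb R^N\to T_qM$ and a gain $k$, the proposed PID-type law is

$$u_{PD}=-kS-kv,\qquad u=u_{PD}+BF,\qquad \dot F=kB^*u_{PD}-k(I-B^*B)F. \tag{4}$$

It integrates the PD command and damps the part of $F$ that exerts no force. When $N=n$ the last term vanishes, leaving an integrator of the type in [1, 11].

With $\sigma=v+S$ and $\zeta=F/k$, the law reads

$$u=k(B\zeta-\sigma),\qquad \dot\zeta=-k\zeta+B^*u. \tag{5}$$

We also use (5) with maps $B(q,\zeta)$ that merely satisfy $\|B\|\le1$. Writing $H=I-B^*B$, the error dynamics are

$$\dot q=-S+\sigma,\qquad mD^m_t\sigma=k(B\zeta-\sigma)+e_0,\qquad \dot\zeta=-k(B^*\sigma+H\zeta), \tag{6}$$

where $e_0=f+mD_t^mS$. Since $0\le H\le I$,

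$$|H\zeta|^2\le\langle H\zeta,\zeta\rangle=|\zeta|^2-|B\zeta|^2. \tag{7}$$

## 4. Main Result

The first lemma supplies admissible error functions. It also steers the controller state when $Z$ is not a vector space.

**Lemma 1.** *Give $\bar Z$ a Riemannian metric, let $p:M\to Z$ be smooth, and in this lemma write $s=\operatorname{dist}(z,p(r))$. For all small $\delta>0$ there is a smooth family of vector fields $Y_r$ on $\bar Z$, pointing strictly inward at the boundary, such that*

1. *$Y_r=-s\,\partial_s$ for $s\le\delta$;*
2. *$\langle Y_r,\partial_s\rangle<0$ for $0<s\le3\delta$;*
3. *$\operatorname{div}Y_r>0$ for $s\ge3\delta$.*

*Almost every trajectory of $Y_r$ converges to $p(r)$. Moreover, $M$ has an admissible error function.*

**Proof.** Take $5\delta$ smaller than the injectivity radius and the distance to the boundary at every point of $p(M)$. Choose a field $Y^0$ that points strictly inward at the boundary, with $Y^0=0$ if there is no boundary.

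For $r_0\in M$, choose a smooth function $\varphi$ that is positive outside the $\delta$-ball about $p(r_0)$ and satisfies $\int\varphi=\int\operatorname{div}Y^0$. The Neumann problem $\Delta W=\varphi-\operatorname{div}Y^0$, with zero normal derivative, has a smooth solution. For $r$ near $r_0$, the field $Y^0+\operatorname{grad}W$ points inward and has positive divergence on $\{s\ge2\delta\}$. These conditions are convex in $W$. A partition of unity in $r$ therefore gives a smooth family $W_r$ that satisfies them for every $r$.

Let $a(s)$ be smooth, zero for $s\le2\delta$ and one for $s\ge3\delta$. Let $b_0(s)$ be $e^{-\lambda s}$ times a nonincreasing cutoff that is one for $s\le3\delta$ and zero for $s\ge4\delta$. For large $\lambda$,

$$\operatorname{div}(b_0s\,\partial_s)\le b_0\big(-\lambda s+\Delta(s^2/2)\big)\le0\qquad(3\delta\le s\le4\delta).$$

Let $b$ be smooth, equal to one on $[0,\delta]$, positive on $[0,2\delta]$, and equal to $\Lambda b_0$ on $[2\delta,\infty)$. Set

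$$Y_r=aY^0+\operatorname{grad}(aW_r)-b\,s\,\partial_s .$$

Properties 1 and 3 hold, as does property 2 for $s\le2\delta$. A large $\Lambda$ gives property 2 on $[2\delta,3\delta]$.

The points whose forward orbits stay in $\{s\ge3\delta\}$ form a compact forward invariant set. The flow expands its volume exponentially, so that volume is zero. All other orbits converge to $p(r)$ by property 2.

Finally, take $Z=M$ and $p=\mathrm{id}$. Then $Y_r=-\operatorname{grad}\Psi$ with $\Psi=-aW_r+\int_0^s b(t)\,t\,dt$. By compactness, (3) holds with $\rho=3\delta$. ∎

The next lemma contains the stability analysis. It does not use the stability theorem of [1], whose Lyapunov derivative omits the gyroscopic term $F_I^{\mathrm T}(J\Omega\times\omega)$.

**Lemma 2.** *Let $\Psi$ be admissible, $0<\delta\le\rho$ and $L\ge1$. Let $B(q,\zeta)=\beta(\zeta)B_0(q)$, where $B_0(q):\mathbb R^N\to T_qM$ is smooth with $\|B_0\|\le1$, and $\beta:\mathbb R^N\to[0,1]$ is smooth, has bounded derivative, and equals one for $|\zeta|\le\delta$. There are $k_0,\nu_0,C>0$, depending on $B_0$ only through a bound on $|\nabla B_0|$, with the following property.*

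*Let $k\ge k_0$, and let $r(t)$ and $f(t,q,v)$ be smooth with*

$$(m,f(t,\cdot))\in\mathcal P_L,\qquad|\dot r|\le\nu\le\nu_0,\qquad|\partial_tf(t,q,0)|\le\gamma. \tag{8}$$

*Assume $B_0B_0^*=I$ within distance $\delta$ of $r(t)$ for all $t$. Then:*

1. *All solutions of (1), (5) exist for $t\ge0$, and almost every initial state gives*
$$\limsup_{t\to\infty}\operatorname{dist}(q,r)\le C(\nu+\gamma/k^2). \tag{9}$$
2. *If $r$ and $f$ do not depend on time, the equilibrium $(q,v,\zeta)=(r,0,-B_0^*f(r,0)/k)$ is locally exponentially stable and attracts almost every state. The solution from $(r,0,0)$ is bounded and converges to it, uniformly in $r$ and the plant.*

**Proof.** Put $y=(\sigma,\zeta)$ and take $\nu_0\le1$. The positive constants $c,C$ may change from line to line. They are independent of $k$, $\gamma$, $r$ and the plant. The threshold $k_0$ is increased finitely many times.

*Step 1: every solution reaches $|y|=O(1/k)$.* Let $\kappa=(1+|\zeta|^2)^{-1/2}$ and $w=\kappa B\zeta$, and consider

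$$V=\tfrac12\langle m\sigma,\sigma\rangle+\tfrac12|\zeta|^2-\varepsilon\langle m\sigma,w\rangle .$$

For small $\varepsilon$, $V$ is comparable to $|y|^2$. The first derivatives of $w$ in $q$ and $\zeta$ are bounded, so

$$|D^m_tw|\le C(1+|\sigma|)+Ck(|\sigma|+|H\zeta|).$$

Also $|e_0|\le C(1+|\sigma|)$. By (6),

$$\dot V=-k|\sigma|^2-k\langle H\zeta,\zeta\rangle-\varepsilon k\kappa|B\zeta|^2+\varepsilon k\langle\sigma,w\rangle+\langle e_0,\sigma-\varepsilon w\rangle-\varepsilon\langle m\sigma,D_t^mw\rangle .$$

Put $\Theta^2=|\sigma|^2+\kappa|\zeta|^2$. Use $|w|^2\le\kappa|B\zeta|^2$, (7) and Young's inequality. For a fixed small $\varepsilon$, the terms carrying $k$ sum to at most $-\varepsilon k\Theta^2/2$. The others are at most $C(\Theta+\Theta^2)$. Thus

$$\dot V\le-ck\Theta^2+C/k .$$

Since $\Theta^2\ge\frac12\min(|y|^2,1)$, there is $C_1$ such that $\dot V\le-1/k$ whenever $V\ge C_1/k^2$. Solutions therefore exist for all $t\ge0$. Furthermore, there are constants $R_1\le R_2$ such that every solution eventually satisfies $|y|<R_1/k$, and $|y|\le R_1/k$ at one time implies

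$$|y|\le R_2/k\quad\text{at all later times}. \tag{10}$$

*Step 2: an invariant cone.* In the region (10) we have $\beta=1$, and $v$ is bounded. There

$$D_ty=kA(q)y+e,\qquad A(q)y=\big(m^{-1}(B_0\zeta-\sigma),\,-B_0^*\sigma-(I-B_0^*B_0)\zeta\big),$$

with $e=(m^{-1}f-\Gamma(v,v)+D_tS,\,0)$, where $\Gamma$ is the difference tensor of the two connections. The term $e$ and its first covariant derivatives in $(q,y)$ are bounded.

Let $V_0$ be the positive definite quadratic form obtained from $V$ by setting $w=B_0\zeta$. The computation of Step 1 with $\kappa=1$ and $q$ frozen shows that the derivative of $V_0$ along $\eta'=A\eta$ is at most $-c|\eta|^2$. We take $\varepsilon$ small enough for both computations. The covariant derivative of $V_0$ is bounded. Hence, along any solution satisfying (10),

$$D_t\eta=kA\eta+e'\quad\Longrightarrow\quad\tfrac{d}{dt}V_0(\eta)\le-ck|\eta|^2+C|\eta||e'|. \tag{11}$$

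Let $\xi$ be a variation of $q$, and let $\eta=(\eta_\sigma,\eta_\zeta)$ be the covariant variation of $y$. Then

$$D_t\xi=-\nabla_\xi S+\eta_\sigma,\qquad D_t\eta=kA\eta+e',\qquad|e'|\le C(|\xi|+|\eta|). \tag{12}$$

Indeed, $e'$ consists of the variation of $e$, a curvature term, and $k(\nabla_\xi A)y$. The last is $O(|\xi|)$ by (10). Consequently

$$\tfrac d{dt}V_0(\eta)\le-ckV_0(\eta)+C|\xi|\sqrt{V_0(\eta)},\qquad\tfrac d{dt}|\xi|^2\ge-C|\xi|\Big(|\xi|+\sqrt{V_0(\eta)}\Big).$$

For $K\le k$, consider the cone

$$\sqrt{V_0(\eta)}\le(K/k)|\xi|. \tag{13}$$

At a nonzero vector on its boundary,

$$\tfrac d{dt}\big(V_0(\eta)-K^2k^{-2}|\xi|^2\big)\le(K/k)(C-cK)|\xi|^2 .$$

So the cone is forward invariant whenever $C/c<K\le k$.

*Step 3: almost every solution approaches the set point.* Fix an integer $T\ge0$ and $x=(x_1,x_2)\in\mathbb R^\ell\times\mathbb R^N$ with $|x|<R_1/k$. At time $T$, start from $q=q_0$ and $y=(G(q_0)x_1,x_2)$. Let $\Phi_t(q_0)$ be the configuration at time $t\ge T$.

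Variations of $q_0$ initially satisfy $|\eta|\le(C/k)|\xi|$. Fix $K$ large enough that they lie in (13), where they then remain. Nonzero variations stay nonzero, and nonzero vectors of the cone have $\xi\ne0$. Thus $\Phi_t:M\to M$ is a local diffeomorphism, hence a covering. It is homotopic to the identity, so it is onto on fundamental groups and is a diffeomorphism.

Let $\mathcal J_t$ be its Jacobian. By (12), (13) and (3), wherever $s\ge\rho$,

$$\tfrac d{dt}\log\mathcal J_t\ge-\operatorname{div}S-CK/k\ge c_0/2 .$$

The set of $q_0$ with $s\ge\rho$ at all times after $T$ therefore has volume at most $e^{-c_0(t-T)/2}\operatorname{vol}M$ for every $t\ge T$. It is a null set.

The map $(q_0,x)\mapsto(q_0,G(q_0)x_1,x_2)$ is a submersion onto $\{|y|<R_1/k\}$. By Fubini's theorem, the states of that region at time $T$ for which $s\ge\rho$ forever form a null set. Its preimage at time zero is null, because the flow is a local diffeomorphism. Taking the union over $T$ and using Step 1, almost every solution has $s<\rho$ at some time from which (10) holds.

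For $0<s\le\rho$ we then have $\dot s\le-c_0s+R_2/k+\nu$. Choose $k_0$ and $\nu_0$ with $R_2/k_0+\nu_0\le c_0\delta/2$. Such a solution enters $\{s\le\delta\}$ and stays there.

*Step 4: convergence.* On $\{s\le\delta\}$ we have $B_0B_0^*=I$ and $(I-B_0^*B_0)B_0^*=0$. Hence the shifted error

$$\tilde y=\big(\sigma,\ \zeta+k^{-1}B_0(q)^*f(t,q,0)\big)$$

satisfies

$$D_t\tilde y=kA\tilde y+e'',\qquad|e''|\le C(|\tilde y|+s+\nu+\gamma/k),$$

where we used $|v|\le|\sigma|+Cs$. Let $U=s^2/2+(\Lambda/k)V_0(\tilde y)$. By (3) and (11),

$$\dot U\le-c_0s^2+s|\tilde y|+s\nu-c\Lambda|\tilde y|^2+\frac{C\Lambda}{k}|\tilde y|\Big(|\tilde y|+s+\nu+\frac\gamma k\Big).$$

Choosing first $\Lambda$ and then $k_0$ large gives

$$\dot U\le-cU+C(\nu+\gamma/k^2)^2,$$

which proves (9).

In the time-invariant case $\dot U\le-cU$. For fixed $k$, the function $U$ is comparable to the squared distance from the stated equilibrium. This equilibrium lies in $\{|y|<R_1/k,\ s<\delta\}$ by Step 1, and so does $(r,0,0)$. Solutions from this open set satisfy the estimate for all $t\ge0$. Assertion 2 follows. ∎

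**Theorem 1.** *Let $M$ and $Z$ be as in Section 2. The following are equivalent.*

- *(a) Some plant on $M$ has a robust regulator with state space $Z$.*
- *(b) There is a monomorphism $TM\to TZ$.*
- *(c) For every $L\ge1$, a single controller with state space $Z$ regulates all plants in $\mathcal P_L$.*

*If $\dim Z>n$, they hold if and only if $M$ immerses in $Z$. For every plant in any class $\mathcal P_L$, the least order of a robust regulator is $\iota(M)$. This order is attained by the PID-type law (4) for all sufficiently large $k$.*

**Proof.** (c)⇒(a). The plants $(I,G\theta)$ lie in $\mathcal P_1$ for small $\theta$.

(a)⇒(b). Two basins of full measure intersect, so the equilibrium $(r,0,z^*(r,\theta))$ in the definition is unique. Its Jacobian is Hurwitz, by exponential stability. The implicit function theorem continues it to a smooth family of exponentially stable equilibria for nearby $(r',\theta')$. Each has an open basin, which must meet the basin of $(r',0,z^*(r',\theta'))$. The two equilibria therefore coincide, and $z^*$ is smooth in $(r,\theta)$.

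The forces balance at equilibrium:

$$h(r,0,r,z^*(r,\theta))=-f(r,0)-G(r)\theta .$$

Differentiating at $\theta=0$ and composing with $G(r)^*$ gives

$$\partial_zh\circ\partial_\theta z^*\circ G(r)^*=-I_{T_rM}. \tag{14}$$

So $p(r)=z^*(r,0)$ and $j_r=\partial_\theta z^*(r,0)\,G(r)^*$ define a monomorphism.

(b)⇒(c). Choose an admissible $\Psi$ by Lemma 1. Replacing $j_r$ by $j_r(j_r^*j_r)^{-1/2}$ makes it isometric for any chosen metric on $Z$. If $Z=\mathbb R^N$, use the Euclidean metric and apply Lemma 2 with $B_0(q)=j_q^*$ and $\beta\equiv1$. The controller is then (4).

For general $Z$, take a metric on $\bar Z$, and take $Y_r$ and $\delta\le\rho$ from Lemma 1. On the ball $\mathcal U_r$ of radius $\delta$ about $p(r)$, use the coordinate $\zeta=\exp_{p(r)}^{-1}z$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $[0,\delta/2]$ and zero on $[3\delta/4,\infty)$. Let $\Pi_{rq}$ be parallel transport along the short geodesic from $r$ to $q$. Define

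$$B=\chi(|\zeta|)\,\chi(\operatorname{dist}(q,r))\,\Pi_{rq}\,j_r^*,$$

$$u=k(B\zeta-\sigma),\qquad\dot z=kY_r(z)+(d\exp_{p(r)})_\zeta B^*u, \tag{15}$$

extending the terms containing $B$ by zero. This controller is smooth in $(q,v,r,z)$.

Fix $r$. On $TM\times\mathcal U_r$, the law (15) is exactly (5). This set is forward invariant, since $\dot\zeta=-k\zeta$ for $3\delta/4\le|\zeta|<\delta$. Lemma 2 applies with radius $\delta/2$, and $k_0$ can be chosen independently of $r$ by compactness. It gives an exponentially stable equilibrium with $q=r$ that attracts almost every point of $TM\times\mathcal U_r$.

Outside $\mathcal U_r$ we have $\dot z=kY_r(z)$, independently of the plant. The plant cannot escape in finite time there, because $\frac d{dt}\langle m\sigma,\sigma\rangle\le C(1+|\sigma|^2)$. By Lemma 1, almost every initial state enters $TM\times\mathcal U_r$. Those that enter and fail to converge lie in a preimage of a null set under an integer-time flow map. They form a null set, which proves (c).

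The immersion statement is Hirsch's theorem. Small perturbations of a plant in $\mathcal P_L$ lie in $\mathcal P_{L+1}$, which gives the statement on least order. ∎

### 4.1 Robustness to time-varying disturbances

No additional states are needed when the load and the set point drift.

**Theorem 2.** *Fix $L$, an admissible $\Psi$ and a smooth family of coisometries $B(q):\mathbb R^N\to T_qM$. There are $k_0,\nu_0,C>0$ such that, for $k\ge k_0$ and all smooth $r(t)$, $f(t,q,v)$ satisfying (8), the law (4) gives*

$$\limsup_{t\to\infty}\operatorname{dist}(q(t),r(t))\le C(\nu+\gamma/k^2)$$

*from almost every initial state $(q,v,F)$.*

**Proof.** Apply Lemma 2 with $\beta\equiv1$ and $\delta=\rho$. ∎

### 4.2 Nonsmooth and time-varying controllers

The lower bound in Theorem 1 uses smoothness and a stable equilibrium. The next result needs neither, and assumes nothing about how the memory $z$ is generated. The typical experiment starts at rest at $r$ with $z(0)=0$ and switches on a load. Let $\bar w_i(M)$ denote the normal Stiefel–Whitney classes [21], and regard $M$ as embedded in a Euclidean space.

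**Theorem 3.** *Let $u=h(t,q,v,r,z)$ with $z\in\mathbb R^N$, where $h$ is uniformly continuous on $[0,\infty)\times\mathcal K$ for each compact $\mathcal K$. Fix a plant and $\mu>0$. Suppose that for each $r\in M$ and $|\theta|=\mu$ there is a response $(q,v,z)(t)$ satisfying (1) with force $f+G\theta$, such that:*

- *for each $t$, the value $z(t)$ is continuous in $(r,\theta)$;*
- *uniformly in $(r,\theta)$, the signal $z$ is bounded and Lipschitz in $t$, and $\operatorname{dist}(q,r)+|v|\to0$.*

*Then:*

1. *$N\ge n$, and $\bar w_i(M)=0$ for all $i>N-n$;*
2. *if $N=n$, the Euler characteristic of $M$ vanishes;*
3. *if $2N>3n$, then $M$ immerses in $\mathbb R^N$.*

**Proof.** For a unit vector $d\in T_rM$, consider the responses to $\theta^\pm=\pm\mu G(r)^*d$. In ambient coordinates, the momentum $P=m(q)v$ satisfies

$$\dot P=f+G\theta+u+O(|v|^2).$$

Therefore

$$\frac{P^\pm(T+\tau)-P^\pm(T)}{\tau}=f(r,0)\pm\mu d+h(T,r,0,r,z^\pm(T))+o(1)$$

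as $\tau\to0$ and $T\to\infty$, uniformly in $d$. Fix a small $\tau$, and then take $T$ so large that the left side is uniformly small too. The two values of $h$ then differ by nearly $2\mu d$, so $z^+(T)\ne z^-(T)$. Hence

$$\phi(d)=\frac{z^+(T)-z^-(T)}{|z^+(T)-z^-(T)|}$$

is a continuous map from the unit tangent bundle to $S^{N-1}$, and $\phi(-d)=-\phi(d)$.

The Borsuk–Ulam theorem gives $N\ge n$. The map $\phi$ induces a map $\mathbb P(TM)\to\mathbb{RP}^{N-1}$ that pulls the generator back to the class $x$ of the tautological line bundle. Thus $x^N=0$. In the mod 2 cohomology of $\mathbb P(TM)$, the relation $\sum_iw_i(M)x^{n-i}=0$ shows that the coefficient of $x^{n-1}$ in $x^{n-1+i}$ is $\bar w_i(M)$. This proves assertion 1.

If $N=n\ge2$, then $\phi$ has odd degree on each fibre, and the sign of that degree orients $M$. The Gysin sequence shows that the degree times the Euler class vanishes in $H^n(M;\mathbb Z)\cong\mathbb Z$. This proves assertion 2, which is trivial for $n=1$.

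Assertion 3 follows from the theorem of Haefliger and Hirsch [22]: when $2N>3n$, the existence of such an odd map implies that of an immersion in $\mathbb R^N$. ∎

By Lemma 2, the law (4) with large $k$ satisfies these hypotheses when started from $(r,0,0)$.

## 5. Examples

### 5.1 Pointing and chains of spherical joints

On the unit sphere $S^n$, the function $\Psi=1-q^{\mathrm T}r$ has $\partial_s\Psi=\sin s$ and $\Delta\Psi=n\cos s$. It is admissible with $\rho=3\pi/4$. With $B=I-qq^{\mathrm T}$, the law (4) becomes

$$u=(I-qq^{\mathrm T})(kr+F)-kv,\qquad\dot F=k(u-F),\qquad F\in\mathbb R^{n+1}.$$

Its order is minimal unless $n=1,3,7$, the only dimensions in which $S^n$ is parallelizable [23].

A chain of $b$ spherical pendulums has $M=(S^2)^b$. Applying $TS^2\oplus\mathbb R\cong\mathbb R^3$ to each factor in turn shows that $TM\oplus\mathbb R$ is trivial. The Euler characteristic is $2^b\neq0$. The least order is therefore $2b+1$, also in the sense of Theorem 3. Giving each link its own sphere controller would use $3b$ states.

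### 5.2 The worst case in each dimension

**Corollary 1.** *Let $n\ge2$. On every closed connected $n$-manifold, each class $\mathcal P_L$ is regulated by a PID-type law of order $2n-\alpha(n)$. On some such manifold, no smaller order is possible, either for a robust regulator or under the hypotheses of Theorem 3.*

**Proof.** By Cohen's theorem [24], every closed $n$-manifold with $n\ge2$ immerses in $\mathbb R^{2n-\alpha(n)}$, so Theorem 1 applies.

For sharpness, write $n=\sum_i n_i$ with distinct powers of two, and take the standard example $M=\prod_i\mathbb{RP}^{n_i}$. Its total normal class is

$$\prod_i(1+x_i)^{-n_i-1}=\prod_i(1+x_i)^{n_i-1},$$

so $\bar w_{n-\alpha(n)}\ne0$. This forces $N\ge2n-\alpha(n)$ both for a monomorphism and in Theorem 3. ∎

There is no general algorithm for the least order. Manin and Weinberger [25, Theorem 3.1(ii)] show that immersibility of closed smooth $n$-manifolds in $\mathbb R^N$ is undecidable when $N-n$ is positive and even and $5n\ge4N$. By Theorem 1, so is the existence of a robust regulator of order $N$.

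### 5.3 Comparing body-frame and inertial-frame integrators on SO(3)

For attitudes $R$ and $R_d$, let $\Psi=\operatorname{tr}(I-R_d^{\mathrm T}R)=2-2\cos s$. Then $\Delta\Psi=2+4\cos s$, so $\Psi$ is admissible with $\rho=3\pi/4$.

In body coordinates, $B=[\,I\ \ 0\,]$ stores the integral in the body frame, as in [1], and $B=[\,R^{\mathrm T}\ \ 0\,]$ stores it in the inertial frame. Each works with three states. Scheduling smoothly from one to the other takes twice as many.

**Corollary 2.** *Fix a rigid body, $N\ge3$ and a sufficiently large $k$. These two controllers are joined by a smooth path of robust regulators of order $N$ if and only if $N\ge6$.*

**Proof.** For $N\ge6$, follow $B=[\cos\lambda\,I\ \ \sin\lambda\,I\ \ 0]$ and then $B=[\sin\lambda\,R^{\mathrm T}\ \ \cos\lambda\,I\ \ 0]$, for $0\le\lambda\le\pi/2$, with a smooth reparametrization. These are coisometries with uniformly bounded derivatives, so one $k_0$ serves for all of them.

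Conversely, let a path be given, with parameter $\lambda\in[0,1]$. As in the proof of Theorem 1, the equilibrium for $\theta=0$ depends smoothly on $\lambda$ and the set point $R$. By (14), $\partial_zh$ is surjective there. Its adjoints are injections $j_\lambda(R):\mathbb R^3\to\mathbb R^N$ with $j_0(R)d=(d,0)$ and $j_1(R)d=(Rd,0)$.

Let $E$ be the bundle over $\mathrm{SO}(3)\times S^1$ obtained by gluing $(R,1,d)$ to $(R,0,Rd)$. The maps $j_\lambda$ embed $E$ in a trivial bundle of rank $N$. The mod 2 cohomology of the base is $\mathbb Z_2[x,\tau]/(x^4,\tau^2)$.

The bundle $E$ is orientable and is trivial over $\mathrm{SO}(3)\times\{0\}$. Over the torus given by a full turn about one axis, it is the sum of a trivial line and a plane bundle of Euler number $\pm1$. Hence $w_2(E)=x\tau$, and Wu's formula gives $w_3(E)=\mathrm{Sq}^1w_2(E)=x^2\tau$. The orthogonal complement of $E$ has total class

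$$(1+x\tau+x^2\tau)^{-1}=1+x\tau+x^2\tau .$$

Its rank $N-3$ is therefore at least three. ∎

## 6. Conclusion and Future Work

For fully actuated systems on closed manifolds, smooth robust regulation of all set points is possible exactly when the tangent bundle of the configuration space embeds fibrewise in that of the controller state space. Among controllers with real states, a PID-type law attains the least order and needs only bounds on the plant.

The gains obtained here are large and have not been optimized, and the almost global statements refer to the joint state of plant and controller. Hybrid controllers, and hysteretic ones that violate the hypotheses of Theorem 3, are not covered by the lower bounds. It remains open whether those hypotheses force $N\ge\iota(M)$ when $2N\le3n$, and what replaces $\iota(M)$ for underactuated systems.
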